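# Frank-Wolfe with Sweeping Oracle: Shuffling Once Is Not Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized Frank-Wolfe searches a fraction $\eta$ of the atoms at each iteration. With independent samples, its error on smooth convex problems is $O(1/(\eta T))$ after $T$ iterations. We determine how much of this rate survives when the atoms are stored in $m=1/\eta$ chunks and read in passes. For the short-step variant, under a bound on the away curvature constant, drawing a new order for every pass preserves the rate. Drawing the order once does not: for large $m$, and $T$ large in terms of $m$, we construct one problem on which all $m!$ orders have error $\Omega(1/(\eta^2T))$, and we prove a matching upper bound. If the step size is set from a Euclidean smoothness bound instead, the worst expected error after one shuffle is $\Theta(1/(\eta^{3/2}T))$ in the same regime. Finally, for $T\ge m^2$, a lasso problem with two observations has error $\Omega(1/(\eta^2T))$ in its natural order, even with exact line search.

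## 1 Introduction

Consider the problem

$$\min_{x\in\mathcal M} f(x),\qquad \mathcal M=\operatorname{conv}(\mathcal A),\qquad \mathcal A=\mathcal A_1\cup\dots\cup\mathcal A_m, \tag{OPT}$$

where $f$ is convex and differentiable on $\mathbb R^d$ and the atoms are stored in $m$ nonempty compact *chunks* $\mathcal A_j$. Write $h(x)=f(x)-\min_{\mathcal M}f$. Each iteration of the Frank-Wolfe (FW) algorithm reads all the chunks to evaluate the linear minimization oracle $\mathrm{LMO}(g,\mathcal A)\in\arg\min_{a\in\mathcal A}\langle g,a\rangle$.

The Randomized Frank-Wolfe (RFW) algorithm of Kerdreux, Pedregosa and d'Aspremont (2018) calls the oracle on a random subset that contains each atom with probability $\eta$. With $C_f$ the curvature constant, their Theorem 2.1 gives

$$\mathbb E\,h(x_T)\le \frac{2(C_f+h(x_0))}{\eta T+2}. \tag{1}$$

At equal work this matches the guarantee of FW up to a constant. The authors motivate RFW by data streamed in chunks, and remark that the sampling scheme can be chosen to make retrieval cheap.

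A natural cheap scheme is to shuffle the chunks once and then read them repeatedly in that order. For disjoint chunks, each atom is then present at each iteration with probability $\eta=1/m$. The proof of (1), however, needs this probability conditionally on the past. That fails for this scheme, and also when the chunks are reshuffled before every pass. We determine how far (1) extends in both cases.

**Outline and main contribution.** The table gives the worst-case expected error of short-step RFW up to absolute constants. Here $C$ is the constant used in the step size, $h(x_0)\le C/2$, $m$ is large, and $T$ is large in terms of $m$.

| Order of the chunks | $C\ge$ away curvature | $C\ge L\operatorname{diam}(\mathcal M)^2$ |
|---|---|---|
| Independent draws (known) | $Cm/T$ | $Cm/T$ |
| Reshuffled at every pass | $Cm/T$ | $Cm/T$ |
| Shuffled once | $Cm^2/T$ | $Cm^{3/2}/T$ |
| Worst fixed order | $Cm^2/T$ | $Cm^2/T$ |

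- §2 treats fixed orders. It contains the main result, an instance on which every order is slow, and the exact rate for one shuffle in the Euclidean setting.
- §3 shows that reshuffling restores (1) up to a constant.
- §4 gives a small lasso problem on which sweeping is slower than not subsampling by a factor of order $m$.

### 1.1 Related work

Subsampled oracles for the lasso were studied by Frandi et al. (2016). The lower bounds of Jaggi (2013) and Lan (2013), and the recent ones of Halbey et al. (2026) and Grimmer and Liu (2026), concern the full oracle. Beck et al. (2015) and Braun et al. (2024) give upper bounds for cyclic block FW on product domains. There an update changes one block, whereas in (OPT) it shrinks the weights of all other chunks.

The closest phenomena are known for other algorithms. Sun and Ye (2021) separate cyclic from randomized coordinate descent on a permutation-invariant quadratic, and Lee and Wright (2019) show that reshuffling repairs that example. Oswald and Zhou (2017) study reordering for linear systems. Safran and Shamir (2020) compare single shuffling with reshuffling for stochastic gradient descent. We know of no earlier tight bounds of this kind for subsampled FW.

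Several tools are borrowed. The proof of Theorem 2.1 follows the usual analysis of cyclic methods (Beck and Tetruashvili, 2013). Theorem 3.1 uses a dyadic decomposition in the style of Rademacher and Menshov. Prescribing a FW trajectory and building an instance around it is in the spirit of Bolte et al. (2024).

**Notation.** The Euclidean norm is $|\cdot|$. The *gap* of an atom $a$ at $x$ is $\langle\nabla f(x),x-a\rangle$. We write $U_j(x)$ for the positive part of the largest gap in $\mathcal A_j$.

## 2 Frank-Wolfe with a fixed order

Algorithm 1 is RFW with one chunk per iteration. Ties in the oracle are broken by any fixed rule.

> **Algorithm 1.** Input: $x_0\in\mathcal M$ and chunk indices $j_0,j_1,\dots$
>
> For $t=0,1,\dots$:
> 1. Compute $s_t=\mathrm{LMO}(\nabla f(x_t),\mathcal A_{j_t})$ and $u_t=U_{j_t}(x_t)$.
> 2. *Variant 1:* choose $\gamma_t\in[0,1]$ by exact line search. *Variant 2 (short steps):* set $\gamma_t=\min\{1,u_t/C\}$.
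> 3. Set $x_{t+1}=x_t+\gamma_t(s_t-x_t)$.

Pass $k$ consists of iterations $km,\dots,km+m-1$ and visits each chunk once. The order is *fixed* if it is the same in all passes. It is *shuffled once* if it is fixed and uniformly random.

### 2.1 Analysis

Our basic assumption is that $h(x_0)\le C/2$ and

$$f(x+\gamma(s-v))\le f(x)+\gamma\langle\nabla f(x),s-v\rangle+\tfrac12C\gamma^2\qquad(x,s,v\in\mathcal M,\ \gamma\in[0,1]). \tag{A}$$

The displayed inequality says that $C$ bounds the away curvature constant $C_f^A\ge C_f$ of Lacoste-Julien and Jaggi (2015). For quadratics the two constants agree. The condition on $x_0$ holds after one full FW step of size one.

**Theorem 2.1.** *Under* (A), *for both variants and any order in each pass, $h(x_{Km})\le 9Cm/K$ for all $K\ge1$.*

**Proof.** See Appendix A.

With $T=Km$ the bound is $9C/(\eta^2T)$. Our main result is that no choice of fixed order avoids this rate.

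**Theorem 2.2.** *There are absolute constants $c>0$ and $m_0$ with the following property. For all $C>0$, $m\ge m_0$ and $T\ge T_0(m)$, there is an instance with finite disjoint chunks and a single starting point, satisfying* (A), *on which Variant 2 has*

$$h(x_T)\ge c\,\frac{Cm^2}{T}$$

*for each of the $m!$ fixed orders. Every oracle call up to time $T$ has a unique answer.*

**Proof.** See Appendix B.

**Proof sketch.** Some chunk always has gap at least $h(x_t)$. Slow convergence therefore requires the gradient to move so that each chunk is unattractive when it is read. Rotating the gradient along a circle of radius $h$ in $m$ small steps achieves this. It decreases $f$ by only about $h^2/m$ per pass, against $h^2$ for one FW step.

The rotation must be synchronized with an order that the instance does not know. The atoms used in the first pass form a decision tree, so the iterate records the order. The second pass moves the iterate into a small region reserved for that order. There the Hessian of $f$ produces the required rotation. ∎

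**Euclidean smoothness.** The Hessians in this example are bounded along differences of atoms but have large operator norm. Suppose instead that $h(x_0)\le C/2$ and

$$\nabla f\text{ is }L\text{-Lipschitz},\qquad L\operatorname{diam}(\mathcal M)^2\le C. \tag{E}$$

This implies (A). One shuffle now helps, but only partly.

**Theorem 2.3.** *Run Variant 2 with an order shuffled once. There are absolute constants $c,c'>0$ such that:*

*(i) Under* (E), *for all $K\ge1$,*

$$\mathbb E\,h(x_{Km})\le c'C\Big(\frac{\sqrt m}{K}+\frac{m^3}{K^3}\Big).$$

*(ii) For all $C>0$, $m\ge m_0$ and $T\ge T_0(m)$, some instance satisfying* (E) *has $h(x_T)\ge c\,Cm^{3/2}/T$ with probability at least $1/10$.*

**Proof.** See Appendix A for (i) and Appendix B for (ii).

The first term in (i) dominates for $K\ge m^{5/4}$, so the two bounds match for large $T$.

## 3 Reshuffled Frank-Wolfe

Now let each pass use a uniformly random order, independent of the past. Late in a pass most chunks are unavailable, so the one-step argument behind (1) does not apply.

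### 3.1 Analysis

**Theorem 3.1.** *Under* (A), *Variant 2 with reshuffling satisfies*

$$\mathbb E\,h(x_{Km})\le \frac{112\,C}{K}\qquad(K\ge1).$$

**Proof.** See Appendix A.

**Proof sketch.** Many small steps can move the gradient far only if the atoms they use already had large gaps beforehand. Under reshuffling, every chunk still to come is equally likely to be read next. Such gaps would therefore have produced a large expected decrease. ∎

**Comparison with independent sampling.** Both (1) and Theorem 3.1 are tight, by the sparsity argument of Jaggi (2013). Take $f=\frac C4|x|^2$, $x_0=e_0$ and $\mathcal A_1=\{e_1,\dots,e_{2K+1}\}$, and let all other chunks equal $\{e_0\}$. Then (E) holds. After $n$ visits to $\mathcal A_1$ we have $f\ge C/(4(n+1))$. Since $\mathbb En=K$ at time $Km$, Jensen's inequality gives $\mathbb Eh(x_{Km})\ge C/(8(K+1))$.

## 4 Application to the lasso problem

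The instance of Theorem 2.2 is very large. For a single order, correlated features suffice. Given $T\ge m^2$, set $r=m^2/(4000T)$ and

$$\beta_j=r\Big(1-\frac{2\min\{j,m-j\}}{\lfloor m/2\rfloor}\Big),\qquad j=1,\dots,m.$$

Let $X\in\mathbb R^{2\times m}$ have columns $(1,\beta_j)$. We minimize $\frac12|Xw-(0,1)|^2$ over the unit $\ell_1$ ball, with chunks $\{\pm e_j\}$, starting at $0$. Here $C_f=4(1+r^2)$.

**Theorem 4.1.** *Let $m\ge2$ and $T\ge m^2$, and suppose $j_{t+1}\equiv j_t\pm1\pmod m$ for all $t$. For Variant 1, and for Variant 2 with $C=C_f$, the error after $T$ iterations is at least $m^2/(8000T)$.*

**Proof.** See Appendix C.

This covers cyclic sweeps from any starting feature. With the same number of gradient coordinates, FW has error $O(m/T)$.

## 5 Conclusion and future work

For short steps, the guarantee of RFW extends to sampling without replacement. It does not extend to a fixed order, even a random one. The loss is of order $1/\eta$ under (A), and of order $1/\sqrt\eta$ for a random order under (E).

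These lower bounds concern Algorithm 1, not all sequential methods, since FW itself reads the chunks in sequence. The instances depend on $T$. Those of Appendix B have dimension of order $m!\,T$ and need $T$ at least exponential in $m$. We leave open the exact rate of one shuffle for least squares, the rates of shuffled orders with line search, and the effect of away steps.

## Appendix A. Proofs of the upper bounds

**Notations.** Put $g_t=\nabla f(x_t)$ and $\delta_t=f(x_t)-f(x_{t+1})$, and define

$$B(x,x')=f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle,\qquad \|g\|=\max_{s,v\in\mathcal M}\langle g,s-v\rangle.$$

By (A), neither variant increases $f$, so $h(x_t)\le C/2$. A gap above $C$ would allow a decrease above $C/2$, so $u_t\le C$. Hence $\gamma_t=u_t/C$ in Variant 2, and in both variants

$$\delta_t\ge u_t^2/(2C). \tag{2}$$

A *representation* of $x\in\mathcal M$ is an expression $x=\sum_j\lambda_ja_j$, where $\lambda$ is a probability vector and $a_j\in\operatorname{conv}\mathcal A_j$.

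### A.1 Lemmas

**Lemma 1.** *For $x,x'\in\mathcal M$, we have $\|\nabla f(x)-\nabla f(x')\|^2\le2C\,B(x,x')$.*

**Proof.** Bound $f(x+\gamma(s-v))$ above by (A) and below by the tangent at $x'$. This gives

$$\gamma\langle\nabla f(x')-\nabla f(x),s-v\rangle\le B(x,x')+\tfrac12C\gamma^2.$$

Divide by $\gamma$ and optimize over $(0,1]$, using $B(x,x')\le C/2$. ∎

**Lemma 2.** *Number the iterations of a pass $0,\dots,m-1$. For any representation $x'=\sum_j\lambda_ja_j$,*

$$f(x_m)-f(x')\le\sum_{t<m}\lambda_{j_t}u_t+\sum_{t<m}\lambda_{j_t}\langle g_t-g_m,a_{j_t}-x'\rangle.$$

**Proof.** We have $f(x_m)-f(x')\le f(x_t)-f(x')\le u_t+\langle g_t,a_{j_t}-x'\rangle$. Average with weights $\lambda_{j_t}$ and use $\sum_j\lambda_j(a_j-x')=0$. ∎

**Lemma 3.** *If $A>0$, $H_k\ge0$ and $H_{k+1}^2\le A(H_k-H_{k+1})$ for all $k$, then $H_K\le(A+H_0)/K$.*

**Proof.** While $H_{k+1}>0$, the inequality $H_k\ge H_{k+1}(1+H_{k+1}/A)$ gives

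$$\frac1{H_{k+1}}-\frac1{H_k}\ge\frac1{A+H_{k+1}}\ge\frac1{A+H_0}.\qquad∎$$

### A.2 Proof of Theorem 2.1

In Variant 1, optimality on the segment gives $B(x_t,x_{t+1})\le\delta_t$. In Variant 2, $B(x_{t+1},x_t)\le C\gamma_t^2/2\le\delta_t$. By Lemma 1 and (2), both $u_t$ and $\|g_{t+1}-g_t\|$ are at most $\sqrt{2C\delta_t}$. Lemma 2 with $x'$ a minimizer yields, for each pass,

$$h(x_m)\le2\sum_{t<m}\sqrt{2C\delta_t}\le\sqrt{8Cm\,(h(x_0)-h(x_m))}.$$

Apply Lemma 3 with $A=8Cm$. ∎

### A.3 Proof of Theorem 3.1

Condition on the start of a pass. Put $\sigma_t=\mathbb Eu_t^2$ and $P=\sum_{t<m}\sigma_t$. The iterate $x_s$ depends only on $j_0,\dots,j_{s-1}$, so

$$\mathbb E\,U_{j_r}(x_s)^2=\sigma_s\qquad(s\le r<m). \tag{3}$$

**First part: reference times.** Let $n$ be the largest integer with $2^{n+1}-1\le m$. For $0\le k\le n$, let $t_k$ minimize $\sigma_t$ over the $2^k$ indices $2^k-1\le t<2^{k+1}-1$. Set $t_{n+1}=m$. These times are deterministic and satisfy $t_0=0$ and $t_{k+1}-t_k\le3\cdot2^k$. Therefore

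$$\sum_{k=0}^n(t_{k+1}-t_k)\sigma_{t_k}\le3P,\qquad\sum_{k=0}^nt_{k+1}\le3m. \tag{4}$$

**Second part: movement of the gradient.** Define

$$\Phi_k=\sum_{t_k\le r<t_{k+1}}u_r\,U_{j_r}(x_{t_k}).$$

Cauchy–Schwarz, (3) and (4) give $\sum_k\mathbb E\Phi_k\le\sqrt3P$.

For $t_k\le t\le t_{k+1}$, the point $x_t$ is a convex combination of $x_{t_k}$ and the atoms $s_r$ with $t_k\le r<t$. The weight of $s_r$ is at most $u_r/C$. Since $f(x_t)\le f(x_{t_k})$,

$$B(x_t,x_{t_k})\le\langle g_{t_k},x_{t_k}-x_t\rangle\le\Phi_k/C.$$

Lemma 1 gives $\|g_t-g_{t_k}\|\le\sqrt{2\Phi_k}$, and thus $\|g_t-g_m\|\le2\sum_{l\ge k}\sqrt{2\Phi_l}$.

**Last part.** Fix a representation of a minimizer and put $\Lambda_l=\sum_{t<t_{l+1}}\lambda_{j_t}$. Then $\mathbb E\Lambda_l^2\le\mathbb E\Lambda_l=t_{l+1}/m$. Lemma 2, Cauchy–Schwarz and (4) give

$$\mathbb Eh(x_m)\le\sqrt P+2\sum_l\mathbb E\big[\Lambda_l\sqrt{2\Phi_l}\big]\le\Big(1+2\sqrt{6\sqrt3}\Big)\sqrt P.$$

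By (2), $(\mathbb Eh(x_m))^2\le111C\,(h(x_0)-\mathbb Eh(x_m))$. Remove the conditioning by Jensen's inequality and apply Lemma 3. ∎

### A.4 Proof of Theorem 2.3(i)

Scale $f$ so that $C=1$, and let $D=\operatorname{diam}\mathcal M>0$. Let $\nu(x)\le1$ be the least value of $|\lambda|$ over the representations of $x$. For $G>0$ define

$$\psi(G)=\min_{x\in\mathcal M}\,[h(x)+G\nu(x)].$$

This function is nondecreasing and independent of the order, and $\psi(G)\le G$.

For pass $k$, put $H_k=h(x_{km})$ and $\nu_k=\nu(x_{km})$. Let $\mu_k=\sum\gamma_t$ and $q_k=(\sum\gamma_t^2)^{1/2}$, with sums over the pass. Each chunk receives new weight once per pass, so

$$H_k-H_{k+1}\ge \frac{q_k^2}2\ge\frac{\mu_k^2}{2m},\qquad\nu_{k+1}\le e^{-\mu_k}\nu_k+q_k. \tag{5}$$

**First part: passes above $\psi(G)$ move much weight.** Let $x'=\sum_j\lambda_ja_j$ attain $\psi(G)=h(x')+G|\lambda|$. Put

$$v_j=\lambda_j(a_j-x'),\qquad S_t=\sum_{r\le t}v_{j_r},\qquad Z_G=1+\frac{\max_{t<m}|S_t|}{D|\lambda|}.$$

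The variable $Z_G$ is the same in all passes. Summation by parts turns the last sum in Lemma 2 into $\sum_t\langle g_t-g_{t+1},S_t\rangle$. Since $|g_{t+1}-g_t|\le\gamma_t/D$, we get $H_{k+1}\le h(x')+Z_G|\lambda|\mu_k$. Consequently

$$H_{k+1}>\psi(G)\quad\Longrightarrow\quad\mu_k\ge G/Z_G. \tag{6}$$

To bound $Z_G$ we use two standard inequalities (Ledoux and Talagrand, 1991). For independent random vectors $X_j$ in a normed space and independent signs $\epsilon_j$, symmetrization bounds the fourth moment of the norm of $\sum(X_j-\mathbb EX_j)$ by $16$ times that of $\sum\epsilon_jX_j$. Lévy's inequality gives $\mathbb E\max_t|\sum_{j\le t}\epsilon_jv_j|^4\le2\,\mathbb E|\sum_j\epsilon_jv_j|^4$.

Generate the order by sorting independent uniform variables $\theta_j$. Apply the inequalities to the functions $X_j(\theta)=v_j\mathbf 1\{\theta_j\le\theta\}$ in the supremum norm, whose sum has mean zero. Since $\mathbb E|\sum\epsilon_jv_j|^4\le3(\sum|v_j|^2)^2$, we obtain $\mathbb E\max_t|S_t|^4\le96D^4|\lambda|^4$. Thus $\mathbb EZ_G^4=O(1)$.

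**Second part: counting passes.** Fix $G\le1$ and write $Z=Z_G$. The passes with $\psi(G)<H_{k+1}\le\psi(2G)$ are consecutive. We claim that there are at most $136Z^2\sqrt m/G$ of them.

Put $\Delta_k=\psi(2G)-H_k$. By the definition of $\psi$, $\Delta_k\le2G\nu_k\le2$. After the first of these passes $\Delta_k\ge0$, and by (5) and (6) each of them raises $\Delta_k$ by at least $G^2/(2mZ^2)$. So at most $2+2Z^2\sqrt m/G$ of them have $\Delta_k<G/\sqrt m$.

On these passes $e^{-\mu_k}\le1-G/(2Z)$, so (5) also gives

$$q_k\ge\nu_{k+1}-\nu_k+\Delta_k/(4Z).$$

Suppose $n+1$ of them have $\Delta_k\in[\Delta,2\Delta)$. Summing over the first $n$,

$$\frac{n\Delta}{4Z}-1\le\sum q_k\le\sqrt{2n\Delta}.$$

This forces $n\Delta<64Z^2$, and hence $n+1\le66Z^2/\Delta$. Summing over $\Delta=2^lG/\sqrt m$ for $l\ge0$ proves the claim.

**Last part.** For $0<\varepsilon\le1/2$, let $N_\varepsilon$ count the passes with $H_{k+1}>\varepsilon$. Take $G_i=2^i\varepsilon$ for $0\le i\le I$, where $G_I\in(1/2,1]$. By (5) and (6), at most $4mZ_{G_I}^2$ passes have $H_{k+1}>\psi(G_I)$. Since $\psi(G_0)\le\varepsilon$,

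$$N_\varepsilon\le4mZ_{G_I}^2+136\sqrt m\sum_{i<I}Z_{G_i}^2/G_i.$$

Minkowski's inequality gives $\mathbb EN_\varepsilon^2=O(m^2+m/\varepsilon^2)$. Therefore

$$\mathbb P(H_K>\varepsilon)\le\mathbb P(N_\varepsilon\ge K)=O\Big(\frac{m^2}{K^2}+\frac m{K^2\varepsilon^2}\Big).$$

By Theorem 2.1, $H_K\le\min\{1/2,9m/K\}$. Integrate over this range, bounding the probability by $1$ for $\varepsilon\le\sqrt m/K$. ∎

## Appendix B. Proofs of Theorems 2.2 and 2.3(ii)

**Structure of the proof.** We define the objective, prescribe the iterates for every order, and choose atoms that make each prescribed move a short step. We then check that the oracle selects these atoms. By scaling $f$, it suffices to treat one value of $C$.

**Notations.** We first fix a large absolute constant $C\ge72$, then take $m$ large, and finally $T$ large. For a parameter $\kappa\in(0,1/10]$, set

$$\theta=\frac{2\pi}m,\qquad\omega=e^{i\theta},\qquad R=\frac1{\sin\theta},\qquad\gamma=\frac{\kappa R}{2CT},\qquad N=2m.$$

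From now on $\pi$ denotes an order, and $\pi(t)$ is the chunk read at time $t$, with period $m$. Constants in $O(\cdot)$ are absolute and independent of $C$. Those in $O_m(\cdot)$ may depend on $m$ and $C$, but not on $T$, $t$ or the order. We identify $\mathbb C$ with the Euclidean plane.

Let $E$ be the orthogonal sum of three spaces:

- The span of unit *tokens* $v_{\pi,t}$, for $0\le t\le2T$. Two tokens coincide if they have the same $t$ and their orders agree on the first $t$ iterations. Otherwise they are orthogonal.
- The span of a unit vector $w$.
- A space $E^\circ$ with coordinates $p\in\mathbb R^m$, $b\in\mathbb R$, and $y_\pi\in\mathbb C$, $n_\pi\in\mathbb R$ for each order $\pi$.

Write $\xi^\circ$ for the projection of $\xi\in E$ on $E^\circ$. Let $c_\pi\in E^\circ$ have $n_\pi=m^2$ and all other coordinates zero. Define

$$\ell_\pi(\xi)=y_\pi+b+\kappa\sum_{k=0}^{m-1}p_{\pi(k)}\omega^k,\qquad\langle\xi,\xi'\rangle_\pi=\langle\xi,\xi'\rangle+\langle\ell_\pi(\xi),\ell_\pi(\xi')\rangle.$$

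Let $H(\zeta)$ equal $|\zeta|^2/2$ for $|\zeta|\le m$ and $m|\zeta|-m^2/2$ otherwise. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. The objective on $\mathbb R\times E$ is

$$f(z,\gamma\xi)=z+\gamma^2Q(\xi),\qquad Q(\xi)=\tfrac12|\xi|^2+\sum_\pi\chi\Big(\frac{|\xi^\circ-c_\pi|}{m^2}\Big)H(\ell_\pi(\xi)).$$

### B.1 Lemmas

**Lemma 4.** *For large $m$, $Q$ is convex with Lipschitz gradient, and almost everywhere*

$$\nabla^2Q[d,d]\le\tfrac32|d|^2+\max_\pi|\ell_\pi(d)|^2.$$

**Proof.** The cutoffs have disjoint supports. The map $\ell_\pi$ vanishes at $c_\pi$ and has norm at most $2+\kappa\sqrt m$. So on the support of its cutoff, $H\circ\ell_\pi$ is $O(m^{7/2})$ and its gradient is $O(m^{3/2})$.

The first and second derivatives of the cutoff are $O(m^{-2})$ and $O(m^{-4})$. The Hessian of the product is therefore $\chi\,\nabla^2(H\circ\ell_\pi)$ plus an operator of norm $O(m^{-1/2})\le1/2$. Conclude using $0\preceq\nabla^2H\preceq I$. ∎

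For $\tau\in[-\kappa R/2,0]$, define a periodic orbit $Y_t^\pi(\tau)\in E^\circ$ whose only nonzero coordinates are

$$n_\pi=m^2,\qquad y_\pi=(R+i\tau)\omega^t,\qquad p_{\pi(k)}=\frac{m-1}{2m}-\frac{(t-1-k)\bmod m}{m}.$$

Let $V_t^\pi(\tau)=Y_{t+1}^\pi(\tau)-Y_t^\pi(\tau)$.

**Lemma 5.** *For large $m$ and $\tau,\tau'\in[-\kappa R/2,0]$:*

1. *$|\ell_\pi(Y_t^\pi(\tau))-R\omega^t|\le0.15R$. For all orders $\pi,\pi'$, both $|V_t^{\pi'}(\tau)|$ and $|\ell_\pi(V_t^{\pi'}(\tau))|$ are at most $2$.*
2. *$\langle Y_t^\pi(\tau),V_t^\pi(\tau)\rangle_\pi=-\varphi(\tau)$, where $\varphi(\tau)\in[1,2]$ does not depend on $\pi$ or $t$.*
3. *If $\pi'(t')=\pi(t)$, then*
$$2(\tau-\tau')-\varphi(\tau')-\langle Y_t^\pi(\tau),V_{t'}^{\pi'}(\tau')\rangle_\pi\le\tfrac12.$$

**Proof.** The $p$-part of $V_t^\pi(\tau)$ is $e_{\pi(t)}-\mathbf 1/m$. Its $y_\pi$-part is $\alpha(\tau)\omega^t$, where

$$\alpha(\tau)=(\omega-1)(R+i\tau),\qquad\operatorname{Im}\alpha(\tau)=1-\tau(1-\cos\theta),\qquad|\alpha(\tau)-i|\le\tfrac\kappa2+O(1/m).$$

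Along the orbit, $\sum_kp_{\pi(k)}\omega^k$ is a constant multiple of $\omega^t$ with increments $\omega^t$. Hence

$$\ell_\pi(Y_t^\pi(\tau))=\Big(R+i\tau+\frac\kappa{\omega-1}\Big)\omega^t,\qquad\ell_\pi(V_t^\pi(\tau))=(\alpha(\tau)+\kappa)\omega^t.$$

For $\pi'\ne\pi$ we have $|\ell_\pi(V_t^{\pi'}(\tau))|=\kappa$. Since $|\omega-1|^{-1}\le R$, part 1 follows.

The quantity $\langle Y_t^\pi,Y_t^\pi\rangle_\pi$ does not depend on $t$. So part 2 holds with

$$\varphi=\tfrac12\langle V_t^\pi,V_t^\pi\rangle_\pi=\tfrac12\big(|\alpha|^2+1-1/m+|\alpha+\kappa|^2\big).$$

For part 3, first let $\pi'=\pi$, so that $t'\equiv t\pmod m$. The inner product equals $-\varphi(\tau')+2(\tau-\tau')\operatorname{Im}\alpha(\tau')$. The left side is then $2(\tau-\tau')\tau'(1-\cos\theta)\le\kappa^2/2$.

If $\pi'\ne\pi$, only the $p$-part of $V_{t'}^{\pi'}$ contributes. The $p$-coordinates of $Y_t^\pi$ sum to zero and lie in $[-1/2,1/2]$, and $\operatorname{Re}\frac1{\omega-1}=-\frac12$. The inner product is thus $p_{\pi(t)}+\kappa(R-\kappa/2)\ge\kappa R-1$. Since $2(\tau-\tau')\le\kappa R$ and $\varphi\ge1$, the left side is at most $0$. ∎

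For large $m$, the orbits lie where $\chi=1$ and $H$ is quadratic. There $\langle\nabla Q(\xi),d\rangle=\langle\xi,d\rangle_\pi$.

### B.2 Main proof

**First part: iterates and atoms.** Put $\sigma_t=(10/9)^{\max\{N-t,0\}}$. Set $\tau_t=0$ for $t\le N$, and

$$\tau_{t+1}=\tau_t-\tfrac\gamma2\big(C-1-\varphi(\tau_t)\big)\qquad(t\ge N).$$

By the choice of $\gamma$, $\tau_t\in[-\kappa R/2,0]$ for $t\le2T$. For the order $\pi$, define

$$\xi_t=\sigma_tv_{\pi,t}-\sqrt{10(C-1)}\,(\sigma_t-1)\,w+\begin{cases}0,&t\le m,\\ Y_N^\pi(0),&m<t\le N,\\ Y_t^\pi(\tau_t),&t\ge N.\end{cases}$$

Let $G_t=\nabla Q(\xi_t)$ and $D_t=(\xi_{t+1}-\xi_t)/\sigma_t$. Put $x_t=(z_t,\gamma\xi_t)$, where

$$z_0=0,\qquad z_{t+1}=z_t-\gamma^2\sigma_t\big(C\sigma_t+\langle G_t,D_t\rangle\big). \tag{7}$$

The point $x_t$ depends only on the chunks read before time $t$. In particular, $x_0$ is common to all orders.

For every order $\pi$ and every $t<2T$, place the atom

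$$a_{\pi,t}=x_t+\frac{x_{t+1}-x_t}{\gamma\sigma_t}$$

in chunk $\pi(t)$. Place $x_0$ in chunk $1$. The tokens make the chunks disjoint.

Since $\nabla f(x_t)=(1,\gamma G_t)$, equation (7) says that the gap of $a_{\pi,t}$ at $x_t$ is exactly $C\gamma\sigma_t$. For large $T$ we have $\gamma\sigma_t<1$. So if the oracle returns $a_{\pi,t}$, Variant 2 moves to $x_{t+1}$.

Call $a_{\pi,t}$ *early* if $t<N$ and *late* otherwise. For an early atom,

$$D_t=\tfrac9{10}v_{\pi,t+1}-v_{\pi,t}+\sqrt{\tfrac{C-1}{10}}\;w+\mathbf 1\{t=m\}\frac{Y_N^\pi(0)}{\sigma_m},\qquad C\sigma_t+\langle G_t,D_t\rangle=C-1.$$

Here we used that $G_t^\circ=0$ for $t\le m$. For a late atom, Lemma 5(2) gives

$$D_t=v_{\pi,t+1}-v_{\pi,t}+V_t^\pi(\tau_t)+O_m(\gamma),\qquad C+\langle G_t,D_t\rangle=C-1-\varphi(\tau_t)+O_m(\gamma).$$

There are $O_m(1/\gamma)$ iterations, so (7) yields

$$z_t/\gamma=2\tau_t+O_m(\gamma)\qquad(t\le2T). \tag{8}$$

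**Second part: the oracle's answers.** Fix $\pi$ and $t<2T$. The *score* of an atom is its gap at $x_t$ divided by $\gamma$. The intended atom has score $C\sigma_t$.

Let $a_{\pi',t'}$ be a different atom in chunk $\pi(t)$, and mark its quantities with primes. By (8), its score is

$$2(\tau_t-\tau_{t'})+\big(C\sigma_{t'}+\langle G',D'\rangle\big)-\langle G_t,D'\rangle+O_m(\gamma). \tag{9}$$

The tokens contribute at most $0$ to $-\langle G_t,D'\rangle$. Indeed, a positive contribution requires $v_{\pi',t'}=v_{\pi,t}$. Together with $\pi'(t')=\pi(t)$, this would make the two atoms equal.

Omitting the $O_m(\gamma)$ terms, there are four cases.

- *Early atom, any $t$.* The $w$-coordinate contributes $(C-1)(\sigma_t-1)$. The space $E^\circ$ contributes $O(m^4/\sigma_m)\le1/2$. The score is at most $(C-1)\sigma_t+1/2\le C\sigma_t-1/2$.
- *Late atom, $t\ge N$.* Lemma 5(3) bounds the score by $C-1/2$.
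- *Late atom, $m<t<N$.* Replacing $Y_N^\pi(0)$ by $Y_t^\pi(0)$ changes (9) by at most $8(N-t)$, by Lemma 5(1). Lemma 5(3) then bounds the score by $C-1/2+8(N-t)$. This is at most $C\sigma_t-1/2$, because $\sigma_t\ge1+(N-t)/9$ and $C\ge72$.
- *Late atom, $t\le m$.* The score is at most $\kappa R+C$. This is below $C\sigma_t-1/2$, because $\sigma_t\ge(10/9)^m$.

The atom $x_0$ has score at most $O_m(\gamma)$. So for large $T$, the oracle's unique answer is $a_{\pi,t}$. By induction, the algorithm follows the prescribed iterates up to time $2T$ for every order.

**Third part: the assumptions.** Up to $O_m(\gamma)$, the $w$-coordinate of each atom lies in $[0,\sqrt{(C-1)/10}]$. The rest of the atom has norm $O(1)$, and its $p$-part has $\ell_1$-norm $O(1)$. Thus every $d\in\mathcal M-\mathcal M$ satisfies

$$|d|^2\le C/10+O(1),\qquad\max_\pi|\ell_\pi(d)|=O(1). \tag{10}$$

By Lemma 4, the curvature inequality in (A) holds once $C$ is a large enough absolute constant. Also $Q\ge0$ and every atom has $z=O_m(\gamma)$, so $h(x_0)=O_m(\gamma)\le C/2$.

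**Conclusion for Theorem 2.2.** Take $\kappa=1/10$ and $T\ge N$. By (2), every order satisfies

$$h(x_T)\ge f(x_T)-f(x_{2T})\ge\frac{TC\gamma^2}2=\frac{R^2}{800\,CT}.$$

Since $R\ge m/7$ and $C$ is an absolute constant, the theorem follows. ∎

**Conclusion for Theorem 2.3(ii).** Take $\kappa=1/(10\sqrt m)$. Add two atoms $a^\pm$ whose only nonzero coordinates in $\mathbb R\times E$ are $z=-\gamma R/3$ and $b=\pm1$. Put $a^+$ in chunk $1$ and $a^-$ in chunk $2$.

The bounds of the third part remain valid. Lemma 4 gives $L\le3/2+(2.1)^2<6$. By (10), $L\operatorname{diam}(\mathcal M)^2\le0.6C+O(1)\le C$ for $C$ large enough, so (E) holds.

Consider the orders in which chunk $1$ is read when $\operatorname{Re}\omega^t\ge1/2$ and chunk $2$ when $\operatorname{Re}\omega^t\le-1/2$. Their proportion tends to $1/9$, so it exceeds $1/10$ for large $m$. For such an order, we bound the score of $a^\pm$ whenever its chunk is read, again omitting $O_m(\gamma)$ terms.

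- For $t\ge N$, the score is $2\tau_t+R/3\mp\operatorname{Re}\ell_\pi(Y_t^\pi(\tau_t))$. By Lemma 5(1), this is at most $R/3-0.35R<0$.
- For $m<t<N$, comparison with $Y_t^\pi(0)$ bounds the score by $2(N-t)$.
- For $t\le m$, the score is $R/3$.

Each value is below $C\sigma_t-1/2$. So neither new atom is selected, and the iterates are unchanged.

The midpoint of $a^+$ and $a^-$ is feasible and has value $-\gamma R/3$. By (8), $f(x_T)\ge z_T\ge-\gamma\kappa R-O_m(\gamma^2)$. For large $T$,

$$h(x_T)\ge\frac{\gamma R}5=\frac{R^2}{100\,C\sqrt m\,T},$$

which is of order $m^{3/2}/T$. ∎

## Appendix C. Proof of Theorem 4.1

The algorithm is affine invariant, so we work with $x=(y,z)=Xw$. Then

$$\mathcal M=[-1,1]\times[-r,r],\qquad f(x)=\tfrac12y^2+\tfrac12(1-z)^2,\qquad r\le1/4000.$$

In these coordinates (E) holds with $C=C_f$, which gives the bottom right entry of the table. Put $F_t=f(0)-f(x_t)=z_t-|x_t|^2/2$. Since $F_t\ge0$, we have $0\le z_t\le r$ and $|y_t|\le1/2$.

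**First part: the iterates stay near the origin.** Neither variant moves past the minimizer on its segment. So after a step towards $s=(1,\beta_j)$, the gap of $s$ is still nonnegative. This reads $y(1-y)\le(1-z)(\beta_j-z)\le r$, whence $y\le2r$.

Only such steps increase $y$, and steps towards $-(1,\beta_j)$ are handled in the same way. Thus $|y_t|\le2r$ throughout, and

$$\langle\nabla f(x_t),x_t\rangle=\tfrac12|x_t|^2-F_t\le\tfrac52r^2-F_t,\qquad u_t\le4r,\qquad|s_t-x_t|^2\ge0.99.$$

In particular, $F_{t+1}-F_t\le u_t^2/(2|s_t-x_t|^2)\le u_t^2$.

**Second part: the gaps become small.** Let $t_1$ be the first time at which $F_t\ge5r^2/2$. Then $F_{t_1}\le18.5r^2$. If there is no such time up to $T$, the bound on $F_T$ below is immediate.

For $t\ge t_1$, the gaps of the two atoms in a chunk sum to $2\langle\nabla f(x_t),x_t\rangle\le0$. After a nonzero step, the gap of $s_t$ is

$$(1-\gamma_t)\big(u_t-\gamma_t|s_t-x_t|^2\big)\in[0,\,0.8u_t]$$

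in both variants. The opposite atom then has nonpositive gap. Hence $U_{j_t}(x_{t+1})\le0.8u_t$, which also holds when $u_t=0$.

Neighboring values of $\beta_j$ differ by at most $6r/m$, so $u_{t+1}\le0.8u_t+6r/m$. It follows that

$$u_t\le4r(0.8)^{t-t_1}+30r/m\qquad(t\ge t_1).$$

Summing squares gives $F_T\le107.5r^2+1800r^2T/m^2$. Since $h(0)=r-r^2/2$ and $T\ge m^2$,

$$h(x_T)\ge r-1908\,\frac{r^2T}{m^2}\ge\frac r2=\frac{m^2}{8000\,T}.\qquad∎$$
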